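\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Nh}{\widehat{N}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cO}{\mathcal{O}}

\title{The risk of population size estimators from biased samples: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capture-recapture estimates are unstable when part of the population is very hard to
observe. Johndrow, Lum and Manrique-Vallier quantified this through the mean squared error
of two estimators, based on the empirical measure and on a histogram of a length biased
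sample. Here we obtain both risks from the second moment of a sum of independent variables.
For the histogram, one further inequality on a single bin controls the bias and the variance
together. The proof needs only a Lipschitz density, has explicit constants, and improves the
relative bias bound from order $h$ to order $h^2\log(1/h)$ in the bin width $h$. It also
shows that the histogram theorem is false exactly as printed. Once a divergent weight on the
first bin is made finite, we prove the printed inequality for the target to which the
original calculation refers, and the corrected inequality for the population size.
\end{abstract}

\section{Introduction}\label{sec:intro}

A capture-recapture study infers the size $N$ of a closed population from several lists,
each of which misses some of its members. If the probability $P$ of appearing on a list
differs between individuals, those who appear are not representative of those who do not.
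\citet{Link2003} showed that models for this heterogeneity can agree on the observed data
and disagree sharply about $N$.

\citet{JLM2016}, hereafter JLM, studied the problem as one of length biased sampling in the
sense of \citet{PatilRao1978}. Their main result is that the risk of plug-in estimators of
$N$ is governed by $E(P^{-1})$, even when the capture probabilities of the observed
individuals are known. Their Theorem 3.4 treats the empirical measure, and their Theorem 3.7,
which takes most of the work, treats the histogram. Its proof conditions on the sample size,
expands the multinomial covariance of the bin counts, passes from single and double sums to
integrals, and imports an expansion for the pointwise bias of a histogram. We know of no
other proof. Our theorem numbers and corrections refer to the 2016 preprint; we have not had
access to the text of the journal version \citep{JLM2019}.

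In this article we sum over the $N$ members of the population instead of over the bins. The
summands are independent, so the risk is an exact function of two one-dimensional integrals.
The histogram perturbs both integrals in the same way, and a single inequality bounds both
perturbations. None of the four steps above is needed, and no outside result on histograms
is used.

The ingredients have a long history. Summing inclusion indicators over the population is the
method of \citet{HT1952}, used in capture-recapture by \citet{Huggins1989} and
\citet{Alho1990} and reviewed by \citet{CEC2018}. For the empirical measure our proof is
just their classical calculation, and we claim no novelty there. Plug-in estimation of
functionals of a density is studied by \citet{GM1992} and \citet{BR2003}. The small bias of
projection estimators, of which the histogram is one, appears in \citet{NHR1998}, and
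\citet{OuNabi2026} express a coarsening bias as a covariance within bins. Our contribution is
a form of this cancellation that survives the singularity of $p^{-1}$ at zero and handles the
variance as well as the bias.

The exact calculation exposes two defects in the statement of JLM's Theorem 3.7. The
estimator is infinite whenever the first bin is occupied, and the stated variance leaves out
the randomness of the sample size. The printed statement therefore cannot be proved
(Remark~\ref{rem:false}). The first defect requires a convention on one bin. The second can
be repaired by changing either the target or one constant, and Theorem~\ref{thm:hist} proves
both versions at once.

\section{Sampling with capture heterogeneity}\label{sec:model}

We work in the model of JLM. The capture probabilities $P_1,\ldots,P_N$ are drawn from a
distribution $F$ on $(0,1]$. The indicator $I_i$ that individual $i$ is observed satisfies
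$\pr(I_i=1\mid P_i)=P_i$, and the pairs $(P_i,I_i)$ are independent. The data are the $P_i$
of the $m=\sum_i I_i$ observed individuals. Write
\[
\mu=E_F(P),\qquad \kappa=E_F(P^{-1}),\qquad \Delta^2(U,V)=E\{(U-V)^2\}.
\]
An observed value has the length biased distribution $G(dp)=\mu^{-1}pF(dp)$. If $F$ were
known, one would estimate $N$ by $m/\mu=m\int p^{-1}G(dp)$. Substituting an estimator
$\widehat G$ gives $\Nh=m\int p^{-1}\widehat G(dp)$, taken to be zero when $m=0$. Both
estimators considered by JLM have the form
\begin{equation}\label{eq:linear}
\Nh=\sum_{i=1}^N I_i\,w(P_i)
\end{equation}
for a fixed weight function $w\ge0$.

We compare $\Nh$ with a target $S$, which is either the population size or the estimate
available when $F$ is known. Each target comes with a constant $c$:
\begin{equation}\label{eq:targets}
(S,c)=(N,\,1)\qquad\text{or}\qquad (S,c)=(m/\mu,\,1/\mu).
\end{equation}
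Proofs of the results below are collected in the Appendix.

\begin{lemma}[Exact risk]\label{lem:exact}
Suppose $b=E_F\{Pw(P)\}-1$ is finite. For either pair in \eqref{eq:targets},
$E(\Nh-S)=Nb$ and
\begin{equation}\label{eq:exact}
\Delta^2(\Nh,S)=N\left[E_F\{Pw(P)^2\}-c-2cb\right]+N(N-1)b^2,
\end{equation}
where both sides may be infinite.
\end{lemma}

\begin{remark}
Summing over the population also gives the finite sample bound in JLM's Theorem 3.3. The
number $M(A)$ of observations in a set $A$ is binomial with parameters $N$ and
$\int_A pF(dp)$. Hence $\pr\{M(A)>0\}\ge1-(1-\alpha\epsilon)^N$ whenever
$A\subset[\alpha,1]$ and $F(A)>\epsilon$. JLM display an equality for the infimum over $A$,
but this inequality is what they prove and use.
\end{remark}

\section{Risk of the plug-in estimators}\label{sec:risk}

\subsection{The total population}

When $\widehat G$ is the empirical measure, $w(p)=p^{-1}$, and Lemma~\ref{lem:exact} reduces
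to JLM's Theorem 3.4.

\begin{theorem}[Risk with the empirical measure]\label{thm:emp}
For every $F$ on $(0,1]$, the empirical measure estimator is unbiased and
$\Delta^2(\Nh,N)=N\{E_F(P^{-1})-1\}$, whether or not this quantity is finite.
\end{theorem}

Now let $1/h$ be an integer, and let $\widehat G$ be the histogram with bins
$B_k=((k-1)h,kh]$ for $k=1,\ldots,1/h$. It spreads each observation uniformly over its bin,
so \eqref{eq:linear} holds with $w$ equal on $B_k$ to
\begin{equation}\label{eq:weights}
w_k=\frac1h\int_{B_k}\frac{dp}{p}.
\end{equation}
For $k=1$ this integral diverges, which makes the risk infinite whenever $F(B_1)>0$. JLM's
calculation treats $w_1$ as the reciprocal of some point of $B_1$. We keep
\eqref{eq:weights} for $k\ge2$ and allow any nonrandom choice
\begin{equation}\label{eq:first}
0\le w_1\le 2/h.
\end{equation}
This includes using the midpoint of the first bin, using its right endpoint, and discarding
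it. The convention changes the estimator only when the unmodified value is infinite.

\begin{theorem}[Risk with a histogram]\label{thm:hist}
Suppose $F$ has a density $f$ that is $L$-Lipschitz on $[0,1]$. Let $\Nh$ be the histogram
estimator, and let $(S,c)$ be either pair in \eqref{eq:targets}. If $\kappa<\infty$, then for
all $N$ and $h$ the bias $Nb$ and the risk satisfy
\begin{equation}\label{eq:main}
|b|\le4Lh^2\log(e/h),\qquad
\left|\Delta^2(\Nh,S)-N(\kappa-c)-N(N-1)b^2\right|\le28\,cLNh .
\end{equation}
In particular, as $h\to0$ and uniformly in $N$,
\begin{equation}\label{eq:jlm}
0\le\Delta^2(\Nh,S)-N\left\{E_f(P^{-1})-c\right\}+\cO(Nh)
\le\frac{N^2h^2}{4}\left[E_f(P^{-1})+E_f\{|f'(P)|\}\right]^2,
\end{equation}
the right side bounds the squared bias, and $N^{-1}\var(\Nh-S)\to\kappa-c$. This last limit
also holds when $\kappa=\infty$.
\end{theorem}

A twice continuously differentiable density on $[0,1]$ is Lipschitz, so the hypothesis is
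weaker than JLM's. Their Theorem 3.7 asserts \eqref{eq:jlm} and the variance limit with
$S=N$ but $c=1/\mu$, which mixes the two pairs in \eqref{eq:targets}. Their calculation
measures the bias from $m/\mu$ and averages $\var(\Nh\mid m)$ over $m$, so it corresponds to
the second pair. For the target $N$ one must add $\var\{E(\Nh\mid m)\}$, the other component
of the variance in, for example, \citet{Bohning2008}. The omission affects the leading term.

\begin{remark}[The mixed statement is false]\label{rem:false}
Take $f(p)=64\max(p-1/2,0)^3$, a twice continuously differentiable density with $\mu=9/10$,
and let $h=1/N$ with $N\ge2$. The first bin is almost surely empty, so \eqref{eq:first} plays
no role. By \eqref{eq:main},
\[
\Delta^2(\Nh,N)-N(\kappa-1/\mu)=N/9+\cO(1).
\]
With $S=N$ and $c=1/\mu$, inequality \eqref{eq:jlm} would force this to stay bounded.
\end{remark}

JLM's derivation discards terms of higher order in $h$, and we have stated \eqref{eq:jlm} in
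the same regime. A separate observation, not needed for the theorem, covers coarse bins too.

\begin{remark}[Arbitrary bin widths]\label{rem:allh}
If $\kappa<\infty$ and $w_1=1/h$ in Theorem~\ref{thm:hist}, then \eqref{eq:jlm} and the bound
on the squared bias hold for every $h$.
\end{remark}

\subsection{The $\alpha$-observable population}

Because $\kappa$ can be large or infinite, JLM propose to estimate the number $N_\alpha$ of
individuals with $P_i>\alpha$. Let $\Nh_\alpha$ be the sum \eqref{eq:linear} restricted to
these individuals, and put $\kappa_\alpha=E_F(P^{-1}\mid P>\alpha)$. No smoothness is needed
here.

\begin{corollary}[Risk for the observable population]\label{cor:alpha}
Let $\alpha>0$ and $\pr(P>\alpha)>0$. Conditionally on $N_\alpha$, the empirical measure
estimator has risk $N_\alpha(\kappa_\alpha-1)$, and the histogram estimator with
$h\le\alpha$ has risk
\[
\Delta^2(\Nh_\alpha,N_\alpha)=N_\alpha(\kappa_\alpha-1)+\cO(N_\alpha h+N_\alpha^2h^2),
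\]
with an implied constant depending only on $\alpha$. Moreover, $\kappa_\alpha$ is at most
$1/\alpha$ and is nonincreasing in $\alpha$.
\end{corollary}

Thus the constant in JLM's Corollary 3.8 needs the same correction as that in their
Theorem 3.7. After the correction, the limiting risk per individual is monotone in $\alpha$
without the additional condition that they conjecture.

\section{Discussion}

The covariances between bin counts and the moments of $m$ in the original argument arise from
conditioning on the sample size. Without that conditioning, the only probability required is
the expansion of a square. What remains is to compare $p^{-1}$ with its bin averages.

The comparison supports JLM's central conclusion that $E_F(P^{-1})$ drives the risk and that a
positive threshold controls it. It does not support a first order advantage of the histogram
over the empirical measure. Measured against the same target, the two estimators have the
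same asymptotic variance.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:exact} and Theorem \ref{thm:emp}}

Write $S=\sum_iZ_i$, where $Z_i=1$ for the first target and $Z_i=I_i/\mu$ for the second. In
both cases $E(Z_i)=1$, $E(Z_i^2)=c$ and $I_iZ_i=cI_i$. The variables $Y_i=I_iw(P_i)-Z_i$ are
independent. Since $I_i^2=I_i$ and $E(I_i\mid P_i)=P_i$,
\[
E(Y_i)=b,\qquad E(Y_i^2)=E_F\{Pw(P)^2\}-2c(1+b)+c .
\]
Expanding the square of $\Nh-S=\sum_iY_i$ gives \eqref{eq:exact}. For $w(p)=p^{-1}$ we have
$b=0$ and $E_F\{Pw(P)^2\}=\kappa$, which proves Theorem~\ref{thm:emp}. \qed

\subsection{Proof of Theorem \ref{thm:hist}}

Fix a bin $B_k$, with left endpoint $a=(k-1)h$. For $p\in B_k$,
\begin{equation}\label{eq:point}
0\le w_k\le\frac{2}{kh},\qquad (p-a)\,|w_k-p^{-1}|\le\frac{2}{k^2}.
\end{equation}
For $k=1$ both bounds follow from \eqref{eq:first}. For $k\ge2$ they hold because $w_k$ and
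$p^{-1}$ both lie between $1/(kh)$ and $1/\{(k-1)h\}$, and $k-1\ge k/2$. Consequently, if $u$
is $\lambda$-Lipschitz on $[0,kh]$ and $u(0)=0$, then
\begin{equation}\label{eq:bin}
\left|\int_{B_k}(w_k-p^{-1})\,u(p)\,dp\right|
=\left|\int_{B_k}(w_k-p^{-1})\{u(p)-u(a)\}\,dp\right|
\le\frac{2\lambda h}{k^2}.
\end{equation}
The equality holds for $k=1$ because $u(a)=0$, and for $k\ge2$ because $w_k-p^{-1}$
integrates to zero over $B_k$.

Suppose $\kappa<\infty$. Continuity forces $f(0)=0$, so $f(p)\le Lp$. On $[0,kh]$ the
function $pf(p)$ is therefore $2Lkh$-Lipschitz, and $(1+w_kp)f(p)$ is $5L$-Lipschitz by
\eqref{eq:point}. Put $d=E_f\{Pw(P)^2\}-\kappa$. Applying \eqref{eq:bin} to these two
functions gives
\begin{align*}
|b|&=\Biggl|\sum_{k=1}^{1/h}\int_{B_k}(w_k-p^{-1})\,pf(p)\,dp\Biggr|
\le\sum_{k=1}^{1/h}\frac{4Lh^2}{k}\le4Lh^2\log(e/h),\\
|d|&=\Biggl|\sum_{k=1}^{1/h}\int_{B_k}(w_k-p^{-1})(1+w_kp)f(p)\,dp\Biggr|
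\le\sum_{k=1}^{1/h}\frac{10Lh}{k^2}\le20Lh .
\end{align*}
By \eqref{eq:exact},
\[
\Delta^2(\Nh,S)-N(\kappa-c)-N(d-2cb)=N(N-1)b^2 .
\]
Since $c\ge1$ and $h\log(e/h)\le1$, we have $|d-2cb|\le28cLh$, which proves \eqref{eq:main}.
As soon as $8Lh\log(e/h)\le\kappa$ we also have $N^2b^2\le N^2h^2\kappa^2/4$. This gives
\eqref{eq:jlm} and the bound on the squared bias, even without the term in $f'$.

Finally, for any $\kappa$, subtracting $N^2b^2$ from \eqref{eq:exact} gives
\[
N^{-1}\var(\Nh-S)=E_f\{Pw(P)^2\}-c-2cb-b^2 .
\]
If $\kappa<\infty$, this tends to $\kappa-c$ by the bounds on $b$ and $d$. If
$\kappa=\infty$, it tends to infinity by Fatou's lemma, because $w(p)\to p^{-1}$ for each
$p>0$, while $|b|\le1$ by \eqref{eq:point}. \qed

\subsection{Proof of Remark \ref{rem:allh}}

By \eqref{eq:main} it suffices to show that $|b|\le(h/2)[\kappa+E_f\{|f'(P)|\}]$. On $B_1$
we have $|pw_1-1|=1-p/h\le h/(2p)$. For $k\ge2$ and $a=(k-1)h$, convexity of $p^{-1}$ gives
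\[
\frac{1}{a+h/2}\le w_k\le\frac12\left(\frac1a+\frac1{a+h}\right).
\]
Let $p\in B_k$. If $pw_k<1$, the lower bound gives $p<a+h/2$ and
$1-pw_k\le(h/2)/(a+h/2)\le h/(2p)$. The upper bound gives $pw_k-1\le(p-a)/(2a)$ at both
endpoints of $B_k$, and hence throughout $B_k$, as both sides are affine. Since
$(p-a)/p\le1/k$,
\[
\frac{p-a}{2a}=\frac{p-a}{2p}+\frac{(p-a)^2}{2ap}\le\frac{h}{2p}+\frac{p-a}{2ak}.
\]
So the right side bounds $|pw_k-1|$. Its last term integrates over $B_k$ to
$h/\{4k(k-1)\}$, and these integrals sum to at most $h/4$. With $M=\max f$, it follows that
$|b|\le h\kappa/2+hM/4$. Since $M\ge1$ and $f(0)=0$,
\[
M\le M^2\le\int_0^1|(f^2)'(p)|\,dp=2E_f\{|f'(P)|\},
\]
which completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:alpha}}

Given which individuals have $P_i>\alpha$, those individuals follow the model of
Section~\ref{sec:model} with population size $N_\alpha$ and with $F$ conditioned on
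$(\alpha,1]$. Theorem~\ref{thm:emp} gives the first claim. If $p>\alpha\ge h$, then $p$ lies
in a bin $B_k$ with $k\ge2$, so $pw(p)\le2$ and
\[
|pw(p)-1|\le\frac1{k-1}\le\frac{2h}{\alpha},\qquad
|pw(p)^2-p^{-1}|=\frac{|pw(p)-1|\,\{pw(p)+1\}}{p}\le\frac{6h}{\alpha^2}.
\]
Substitution in \eqref{eq:exact} gives the second claim. Lastly, $\kappa_\alpha$ is an
average of values of $P^{-1}$ below $1/\alpha$, and raising $\alpha$ removes the largest of
them. \qed

\end{document}
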